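# The Price of Robustness in Rerooted Levin Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The √LTS algorithm (Orseau, Hutter and Lelis, 2024) speeds up Levin Tree Search (LTS) with rerooting weights, and protects itself from bad weights by transforming them. We ask how much of the speedup any such transformation can keep. We consider deterministic online transformations of weights attached to the nodes, with a proper policy that is left unchanged.

Let $T$ be the smaller of the LTS bound and the search time under the input weights. Alternating two queues takes at most $2T$ node visits. By contrast, in the worst case every transformation takes $\Omega(T^{4/3})$ visits, already on binary trees with weights in $\{0,1\}$. With weights of unrestricted range, it takes $T^{\Omega(\log T/\log\log T)}$ visits on ternary trees, and $T^{\Omega(\log T)}$ visits when the branching factor $B$ is a fixed power of $T$.

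The last bound is tight up to the constant in the exponent. We give a transformation that takes $(BT)^{O(\log T)}$ visits and stays within a factor $1+\eta$ of the LTS bound, for any fixed $\eta>0$.

## 1 Introduction

This paper is about policy-guided search in deterministic domains, and the cost of protecting it from bad advice. LTS (Orseau et al., 2018) reaches a node within a number of visits that depends on the policy. √LTS (Orseau et al., 2024) shares its time between LTS searches rooted at all visited nodes, according to *rerooting weights*. With good weights it is exponentially faster than LTS. With bad weights it may never reach the solution.

To prevent this, Orseau et al. (2024, Section 6) replace the input weight $v_t$ of the $t$th visited node by $w_t=v_t/v_{\le t}$, where $v_{\le t}=v_1+\dots+v_t$. For bounded weights, the search is then within a logarithmic factor of the LTS bound. Orseau et al. (2026) apply the same transformation to learnt weights. Tuero et al. (2026, Theorem 3.2) add two rerooters, and prove a bound that depends on the balance between their cumulative weights.

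All these guarantees involve the weights accumulated along the *modified* search. They do not compare it with the search that the input weights would have produced, and the difference can be large.

**Example 1 (Clue trap).** Take an infinite binary tree with the uniform policy, and integers $a\ge2$ and $m\ge 3$. Let $x_i$ be the leftmost node at depth $ai$, and let $g$ be the rightmost node at depth $a+1$. The *clues* are $x_0,\dots,x_m$ and all nodes in the subtree of $g$. Clues have input weight 1, and other nodes have input weight 0.

With these weights, √LTS reaches $x_m$ within $m2^{a+1}$ visits. With the weights $v_t/v_{\le t}$ it needs at least $(2^a-1)^{m-2}$ visits, while LTS needs at most $2^{am+1}$. Almost all of the speedup is lost. The proof is in Appendix A.

Running the input search and LTS in two separate queues loses only a factor 2 against the better one. This is classical time sharing (Levin, 1973), related to queue alternation in planning (Röger and Helmert, 2010). Since √LTS was designed to fold time sharing into a single queue, one may expect a better transformation to do nearly as well.

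We show that no deterministic online transformation does, as long as it keeps the given policy. Let $T$ be as in the abstract. For proper policies, with input weights attached to the nodes, we prove the following worst-case bounds on the number of visits.

| Input weights | Branching factor | Every transformation | Our transformation |
|---|---|---|---|
| in $\{0,1\}$ | $2$ | $\Omega(T^{4/3})$ | $T^{\log T+O(1)}$ |
| unrestricted | fixed $B\ge3$ | $T^{\Omega(\log T/\log\log T)}$ | $T^{\log T+O(1)}$ |
| unrestricted | $T^{\alpha}$, fixed $\alpha>0$ | $T^{\Omega(\log T)}$ | $T^{O(\log T)}$ |

The lower bounds use very little robustness: the only node on which the transformation is compared with LTS is a child of the root.

Our question is a trade-off between consistency and robustness in the sense of Lykouris and Vassilvitskii (2018). Kuroiwa and Fukunaga (2020) showed that parallel greedy best-first search can be misled by nodes that the sequential search never expands, and our constructions exploit a similar effect. Our upper bound uses a doubling recursion in the style of Savitch (1970). The binomial recurrence in our main lower bound is familiar from checkpointing (Griewank, 1992).

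After the notation (Section 2), we prove the lower bounds for clue weights (Section 3) and general weights (Section 4). We then build the transformation (Section 5).

## 2 Notation and Background

We write $\log$ for $\log_2$. The root is $n_1$, and $a\prec n$ means that $a$ is a strict ancestor of $n$. An *environment* consists of:

- a tree in which each node has at most $B$ children;
- a proper policy $\pi$, so each node has children, whose conditional probabilities are positive and sum to 1;
- an input weight $v(n)\ge0$ at each node, with $v(n_1)=1$.

For $a\preceq n$, let $\pi(n|a)$ be the product of the probabilities from $a$ to $n$, and define
$$S(n;a)=\sum_{a\prec m\preceq n}\frac1{\pi(m|a)} .$$
The *slenderness* is $\lambda(n)=\sum_{m\preceq n}\pi(n|m)$. Thus $\lambda(n')=1+\lambda(n)\pi(n'|n)$ for a child $n'$ of $n$. LTS visits $n$ within $\frac\lambda\pi(n)=1+S(n;n_1)$ steps.

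We use one result of Orseau et al. (2024, Eq. (6)), applied to the subtree of a node $a$. For all $\theta\ge0$,
$$\theta/B\;<\;|\{n\succeq a: S(n;a)\le\theta\}|\;\le\;\theta+1. \tag{1}$$

Given weights $w$, √LTS is the best-first search with cost
$$c_w(n)=\min_{a\prec n}\frac{S(n;a)}{w(a)} .$$
Ties are broken by the lexicographic order of paths. Let $T_w(n)$ be the step at which $n$ is visited, possibly $\infty$. The search with weights $v$ is the *input search*, and $c_v$ is the *input cost*. Our benchmark is
$$T^*(n)=\min\{T_v(n),\tfrac\lambda\pi(n)\}.$$

**Definition 2 (Transformation).** Visiting $n$ reveals $v(n)$, the children of $n$, and their probabilities. A *transformation* is any deterministic rule that then chooses $w(n)\geq 0$ from everything revealed so far. We require $w(n_1)>0$, and rescale so that $w(n_1)=1$.

A transformation may use unlimited computation, and may give weight to nodes of input weight 0. In the lower bounds it may also depend on $T$ and $B$.

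For $a\preceq x\preceq n$, splitting the sum gives
$$S(n;a)=S(x;a)+S(n;x)/\pi(x|a). \tag{2}$$
Since $1/\pi(x|a)\le S(x;a)$ when $a\prec x$, it follows that
$$c_w(n)\le c_w(x)\,(1+S(n;x))\qquad\text{for } n_1\prec x\preceq n. \tag{3}$$

A weight cannot be withdrawn. The next lemma measures what this commits the search to.

**Lemma 3 (Commitment).** Suppose that $n$ is in the queue.

(a) If $a$ has been visited, then at least $w(a)c_w(n)/B$ nodes are visited before $n$.

(b) If $x\ne n_1$ has been visited or is in the queue, then at least $(c_w(n)/c_w(x)-1)/B$ nodes of the subtree of $x$ are visited before $n$.

*Proof.* For (a), take $0\le\theta<w(a)c_w(n)$. Every $m\succ a$ with $S(m;a)\le\theta$ costs less than $n$, as do the nodes between $a$ and $m$. So $m$ is visited before $n$, and (1) applies. For (b), take $0\le\theta<c_w(n)/c_w(x)-1$ and argue in the same way from $x$, using (3). ∎

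Define the *slope* $\sigma_w(n)=\min_{a\prec n}1/(w(a)\pi(n|a))$, with $\sigma_w(n_1)=\infty$.

**Lemma 4 (Slope).** Let $n'$ be a child of $n$. Then
$$\sigma_w(n')\le c_w(n')\le\lambda(n')\sigma_w(n'),\qquad \sigma_w(n')=\frac{\min\{\sigma_w(n),1/w(n)\}}{\pi(n'|n)} .$$
If $w(n)\ge1/\sigma_w(n)$, then $c_w(n')=\sigma_w(n')=1/(w(n)\pi(n'|n))$.

*Proof.* For $a\prec n'$, the quantity $S(n';a)\pi(n'|a)=\sum_{a\prec m\preceq n'}\pi(n'|m)$ lies between 1 and $\lambda(n')$. This gives the inequalities. The recurrence follows from the definition. For the last claim, take $a=n$ in $c_w(n')$. ∎

From now on, $c$ and $\sigma$ mean $c_w$ and $\sigma_w$.

**Adversaries.** Our adversaries fix the input weight, children and probabilities of a node when the transformed search visits it. Unless stated otherwise a node is *blank*: it has input weight 0 and two children of probability $1/2$. Nodes still unspecified at the end are blank. Since the transformation is deterministic, it repeats the same run on the finished environment.

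To *wait for* a queued node $x$ is to let the search run until it selects $x$. Every node visited meanwhile costs at most $c(x)$.

## 3 Lower Bound for Clue Weights

A transformation that keeps its weights high delays the rest of the tree. If it lets them decay, it may meet side branches in the wrong order, and must then invest in each of them.

**Theorem 5 (Clue weights).** For every sufficiently large $T$ and every transformation, there is a binary environment with input weights in $\{0,1\}$, and a node $n^*$, such that
$$T^*(n^*)\le T\qquad\text{and}\qquad T_w(n^*)=\Omega(T^{4/3}).$$

*Proof.* Let $M=\lfloor(T/5)^{1/3}\rfloor$ and $\varepsilon=M^{-2}$. All non-blank nodes have input weight 1. The root has a child $z$ of probability $M^{-3}$ and another child $s_1$. Thus $c(z)=M^3$ and $T^*(z)\le T$. Every node we wait for will cost less than $z$, so if a wait never ends we take $n^*=z$.

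By Lemma 3(b), we can also take $n^*=z$ once the following holds:

(†) $z$ is in the queue, and $\Omega(M^3)$ nodes of cost at most $3M^2$, with disjoint subtrees, have been generated.

**First phase.** Fix $\varepsilon\le\varepsilon_1<\varepsilon_2<\dots<\varepsilon_{M^3}\le1.1\varepsilon$. For $i=1,2,\dots$, wait for $s_i$, and give it a child $t_i$ of probability $\varepsilon_i$ and another child $s_{i+1}$. Stop when $c(t_i)>3M^2$ or $i=M^3$.

We have $c(t_1)\le2M^2$, and $\lambda(s_i)\le1/\varepsilon$ by induction. Let $a$ attain the minimum in $c(t_i)$, and put $o=S(s_i;a)\pi(s_i|a)\le1/\varepsilon$. The values of $S(\cdot\,;a)\pi(s_i|a)$ at $t_i$, $s_{i+1}$ and $t_{i+1}$ are respectively
$$o+\frac1{\varepsilon_i},\qquad o+\frac1{1-\varepsilon_i},\qquad o+\frac{1+1/\varepsilon_{i+1}}{1-\varepsilon_i}.$$
For large $M$, this gives $c(s_{i+1})\le0.6\,c(t_i)$ and $c(t_{i+1})\le(1+3\varepsilon)c(t_i)$. In particular, every node visited in this phase costs at most $1.8M^2$.

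If no $c(t_i)$ exceeds $3M^2$, then (†) holds. Otherwise, let $\tau_1,\dots,\tau_J$ be those $t_i$, in order, whose cost exceeds both $2M^2$ and the costs of $t_1,\dots,t_{i-1}$. Then
$$J\ge\frac{\ln 1.5}{\ln(1+3\varepsilon)}\ge \frac{M^2}{8}.$$
All $\tau_j$ are in the queue and cost less than $4M^2$. Their costs increase with $j$, whereas their input costs, of the form $1/\varepsilon_i$, decrease.

**Second phase.** For each $j$ in turn, build a path $p_1=\tau_j,p_1',\dots,p_M,p_M'$ by waiting for its nodes one after the other. The children of $p_i$ are $p'_i$ and a node $\ell_i$ of probability $2\varepsilon$. The children of $p_i'$ are $p_{i+1}$ and a blank node $b_i$, each of probability $1/2$. Stop at once if some $c(\ell_i)\ge M^4/10$.

Suppose this never happens. By induction, $\lambda(p_i)\le3$ and $\lambda(p'_i)\le4$. Also
$$\sigma(p_i')=\sigma(\ell_i)\,\frac{2\varepsilon}{1-2\varepsilon}\le0.3M^2 .$$
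By Lemma 4, the nodes $p_i'$, $b_i$ and $p_{i+1}$ cost at most $1.8M^2$. So each path is finished before the next $\tau_j$ is selected, and the $JM$ nodes $b_i$ give (†).

Otherwise, let $n^*$ be the node $\ell_i$ at which we stopped, say below $\tau_j$. Lemma 3(a) at the root gives $T_w(n^*)\ge M^4/20$.

It remains to bound $T_v(n^*)$. The largest input cost on the path to $n^*$ is $c_v(\tau_j)\le M^2$. Hence, before $n^*$, the input search visits none of $z,\tau_1,\dots,\tau_{j-1}$, and no child of a blank $t_i$. Every input cost is attained at the deepest non-blank strict ancestor. By (1), the input search therefore visits at most $M^2$ nodes in the blank subtree ending the first path, and at most $2M\cdot M^2$ nodes below $\tau_j$. Adding the root and the nodes $s_i,t_i$ gives $T_v(n^*)\le5M^3\le T$. ∎

## 4 Lower Bound for General Weights

With unrestricted input weights, the same dilemma can be nested.

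**Theorem 6 (General weights).** There is a constant $T_0$ such that the following holds for all $T\ge T_0$ and all integers $3\le B\le T^{1/30}$. For every transformation, there is an environment with branching factor at most $B$, and a node $n^*$, such that $T^*(n^*)\le T$ and
$$T_w(n^*)\;\ge\;T^{\frac{\log T}{100\log(\log_BT)}} .$$
More precisely, either $T_v(n^*)\le T$, or $n^*$ is a child of the root with $\frac\lambda\pi(n^*)=2B$.

The adversary maintains *ladders*, which are sets of queued nodes that the two searches rank in opposite orders. If the transformation withholds weight from a rung, the adversary obtains a new ladder of much higher cost. If it keeps giving weight, the game repeats at a lower cost. Should that inner game last too long, the adversary abandons it and moves to the next rung. The input search prefers that rung, so it never sees the abandoned work.

**Parameters.** Put
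$$K=B-1,\qquad R=T^{1/6},\qquad \beta=\log_BT\ge30,\qquad h=\Big\lfloor\frac{\log R}{2\log\beta}\Big\rfloor,\qquad \bar k=h\lceil\log_KR\rceil .$$
Since $K\ge\sqrt B$, we have $\lceil\log_KR\rceil\le\beta/3+1$. Using $\binom pq\le(ep/q)^q$,
$$K^{\bar k}\ge R^h,\qquad \binom{2h+\bar k}{\bar k}\le\big(e(\tfrac32+\tfrac\beta6)\big)^{2h}\le\beta^{2h}\le R. \tag{4}$$
For large $T$ we have $1\le h\le\bar k\le R^{1/5}$, and by assumption $B\le R^{1/5}$. Put
$$\delta=R^{-2/5}/5,\qquad \rho=(1+\delta)^{3B},\qquad P=\lceil\sqrt R\rceil .$$
Then, for large $T$,
$$\rho^{\bar k}\le e^{3/5}<2,\qquad (1+\delta/2)^{P-2}\ge R^2,\qquad 4P/R\le\delta,\qquad 8B/R\le\delta. \tag{5}$$

### 4.1 Ladders

**Definition 7 (Groups and ladders).** A *group* $G$ is a set of $K$ siblings of equal probability, on which $\lambda\le P$ and $c_v=\sigma_v$. We write $c(G)$, $\sigma(G)$ and $u(G)$ for their common cost, slope and input cost. Each group carries a *cap* $\bar u(G)\in(u(G),2u(G)]$.

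A *ladder at height $Y$* is a sequence of groups $G_1,\dots,G_K$ such that
$$Y\le\sigma(G_j)\le c(G_j)<\rho Y,\qquad c(G_j)<c(G_{j+1}),\qquad \bar u(G_{j+1})\le u(G_j).$$

The basic move is **Lift**$(G,Y)$. It applies to a group $G$ that is entirely in the queue, when $R/2\le Y/\sigma(G)\le R^2$. Choose numbers
$$u(G)<u_K<\dots<u_1<u_0=\bar u(G),$$
and let $y_j=(1+\delta)^{3j}Y$. For $j=1,\dots,K$, wait for the next member $s$ of $G$ and proceed as follows.

1. *Probe $s$.* Let $\varepsilon=\sigma(s)/y_j$. Give $s$ the input weight $1/(\varepsilon u_j)$, $K$ *light* children of probability $\varepsilon$, and one *heavy* child $s'$ of probability $1-K\varepsilon$.
2. If $w(s)\le(1+\delta)/\sigma(s)$, the light children form $G_j$, with cap $u_{j-1}$. Move on to the next $j$.
3. Otherwise wait for $s'$. If $\sigma(s')>\sigma(G)/R^2$, go to step 1 with $s'$ in place of $s$.
4. Otherwise give $s'$ the input weight $v(s)$ and $K$ children of probability $1/K$. They form a group $G'$ with cap $2u(G')$. Return $G'$ immediately.

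If all $K$ values of $j$ are completed, return $(G_1,\dots,G_K)$.

**Lemma 8 (Lift).** Every node visited during Lift$(G,Y)$ costs at most $c(G)$. If the call returns, then:

(a) Its result is entirely in the queue. It is either a ladder at height $Y$, or a group $G'$ with $\sigma(G')\le\sigma(G)/(2R)$ and $c(G')<\sigma(G)$.

(b) It creates at most $KP$ non-blank nodes, each of input weight at most $4R^4/\bar u(G)$.

(c) Every returned group $H$ has $\bar u(H)\le\bar u(G)$. All nodes on the path from $G$ to $H$ have input cost at most $\max\{u(G),u(H)\}$. If $H$ belongs to a ladder, this maximum is $u(H)$.

*Proof.* We first check that every probed node satisfies $\sigma(G)/R^2<\sigma(s)\le\sigma(G)$. This holds for the members of $G$. Whenever it holds, $Y\le y_j\le2Y$ and (5) give
$$1/(2R^4)\le\varepsilon\le2/R,\qquad K\varepsilon\le\delta/4 .$$
In step 3, Lemma 4 then gives
$$c(s')=\sigma(s')<\frac{\sigma(s)}{(1+\delta)(1-\delta/4)}\le\frac{\sigma(s)}{1+\delta/2}.$$
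So the range of slopes is maintained, and we only wait for nodes of cost at most $c(G)$. By (5), there are at most $P-2$ probes for each $j$. This bounds the number of non-blank nodes, and shows that each has $\lambda\le2P-2$.

In step 2, Lemma 4 gives $\sigma(G_j)\in[y_j/(1+\delta),y_j]$. Also $\lambda(G_j)\le1+2P\varepsilon\le1+\delta$. Hence
$$(1+\delta)^{3j-1}Y\le\sigma(G_j)\le c(G_j)\le(1+\delta)^{3j+1}Y .$$
These intervals are disjoint, increasing and contained in $[Y,\rho Y)$. The groups stay in the queue because $Y>P\sigma(G)\ge c(G)$.

In step 4, we have $\lambda(G')\le1+(2P-2)/2=P$ and $\sigma(G')\le K\sigma(G)/R^2\le\sigma(G)/(2R)$. Thus $c(G')\le P\sigma(G')<\sigma(G)$.

Now consider the input weights. Each is at most $2R^4/u(G)\le4R^4/\bar u(G)$. A probed member $s$ of $G$ has $v(s)\ge R/(4u(G))\ge1/\sigma_v(s)$. Along the following heavy edges, $\varepsilon$ decreases, so $v$ does not decrease. By induction, every non-blank node has $v\ge1/\sigma_v$, and Lemma 4 gives $c_v=\sigma_v$ on its children. This common value is:

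- $u_j$ for a light child;
- $\varepsilon u_j/(1-K\varepsilon)\le u(G)$ for a heavy child;
- $K\varepsilon u_j\le u_j/2$ for a member of $G'$.

This proves (c) and the remaining conditions of Definition 7. ∎

### 4.2 Nesting Ladders

When Lift returns a cheap group, the adversary works its way back up through a sequence of ladders. The following procedure is called on a group that is entirely in the queue, with
$$0\le k\le\bar k,\qquad R/2\le Y/\sigma(G)\le\rho^{\bar k-k}R. \tag{6}$$

```
Climb(G, Y, k):
  if k = 0: wait for one member of G, leave it blank, return FAIL
  A = Lift(G, Y)
  if A is a ladder: return A
  X = σ(G)/ρ
  while A is a single group:
    i = largest integer such that X/R^i ≥ R·σ(A)
    A = Lift(A, X/R^i)
  for Z = X/R^(i-1), ..., X/R, X, Y:      # only Y if i = 0
    call Climb(H, Z, k-1) on the groups H of A, in order,
      until one call returns a ladder
    if all K calls fail: return FAIL
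    A = the returned ladder
  return A
```

The initial group, defined in Section 4.3, has *generation* 0. The groups returned by Lift$(G,\cdot)$ have generation one more than $G$.

**Lemma 9 (Climb).** Assume (6), and that no weight $w$ exceeds $R^h$. Then all calls made by Climb$(G,Y,k)$ meet their requirements, and:

(a) Every node visited during the call costs at most $c(G)$.

(b) If the call fails, it has made at least $K^k$ visits.

(c) If the call succeeds, it returns a ladder at height $Y$ that is entirely in the queue. If $\sigma(G)<R^{\ell-h}$ for an integer $\ell$, the generation of this ladder exceeds that of $G$ by at most $\binom{\ell+k}{k}-1$.

*Proof.* We use induction on $k$. The case $k=0$ is immediate.

In the while loop, $\sigma(A)\le\sigma(G)/(2R)\le X/R$. So $i\ge0$, and the ratio of the target height to $\sigma(A)$ lies in $[R,R^2)$.

A group $H$ of a ladder at height $Z/R$ has $Z/\sigma(H)\in(R/\rho,R]$. A group $H$ of the ladder at height $X$ has $\sigma(G)/\rho\le\sigma(H)<\sigma(G)$. In both cases, (6) holds for the recursive call.

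Every group handled after $G$ costs less than $\sigma(G)=\rho X$, which gives (a). By (a) for the recursive calls, the later groups of a ladder are still in the queue when an earlier call fails. A failure at level $k$ contains $K$ successive failures at level $k-1$, which gives (b).

For (c), note that all slopes are at least $R^{-h}$. Each lift that returns a single group divides the slope by more than $R$. So at most $\ell$ lifts precede the for loop.

Each iteration of the for loop then contributes the generations of one successful call. The groups at height $X/R^{i'}$ have slope less than $R^{\ell-i'-h}$, so $\ell-i'\ge1$. The total increase is therefore at most
$$\ell+\sum_{j=1}^{\ell}\left(\binom{j+k-1}{k-1}-1\right)=\binom{\ell+k}{k}-1. \qquad ∎$$

### 4.3 Proof of Theorem 6

Give the root $K$ children of probability $2/(2K+1)$. They form the initial group $G$, with cap $2K+1$. Give the root one more child $z$, of probability $1/(2K+1)$. Then $\frac\lambda\pi(z)=2B$ and $c(z)>c(G)$.

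The adversary plays in rounds. In each round it calls Climb$(G,R\sigma(G),\bar k)$. When this returns a ladder $(G_1,\dots,G_K)$, it replaces $G$ by $G_1$, and $z$ by a member of $G_2$. By Lemma 9(a), the current $z$ stays in the queue throughout each round. Also $c(z)>\sigma(G)\ge1$.

The adversary stops and sets $n^*=z$ as soon as one of the following happens:

1. the transformation assigns a weight greater than $R^h$;
2. the number of visits reaches $R^h/B$;
3. $h$ rounds are complete.

The second condition ensures that it does stop. By Lemma 9(b) and (4), it stops before the call of any round can fail.

**The transformed search is slow.** In all three cases, $T_w(n^*)\ge R^h/B$. In the first, apply Lemma 3(a) to the node of large weight. The second is immediate. In the third, $c(z)>\sigma(G)\ge R^h$, and Lemma 3(a) applies at the root.

Since $\beta\le\log T$, for large $T$ we obtain
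$$T_w(n^*)\ge R^{h-1}\ge T^{\frac{\log T}{72\log\beta}-\frac13}\ge T^{\frac{\log T}{100\log\beta}} .$$

**The input search is fast.** If no round was completed, then $n^*$ is the original $z$ and we are done. Otherwise, let $G^0,\dots,G^m$ be the groups leading to $n^*$. That is, $G^0$ is the initial group, $G^{i+1}$ is returned by the lift of $G^i$, and $n^*\in G^m$.

Every round starts with $\sigma(G)\le B(\rho R)^{h-1}\le 2BR^{h-1}<R^h$. Lemma 9(c) with $\ell=2h$, together with (4), gives $m\le hR$.

Let $p_i$ be the parent of $G^i$. By Lemma 8(c), the caps $\bar u(G^i)$ are non-increasing, and
$$c_v(x)<\bar u(G^i)\qquad\text{whenever } p_i\prec x\preceq n^*. \tag{7}$$
Between its visits of $p_i$ and $n^*$, the input search always has such an $x$ in its queue.

Suppose $G^{i+1}$ belongs to a ladder. The groups after it in that ladder were never lifted. Indeed, Climb moves past a group only when the call on it fails, and nothing produced by a failed call is used again. The rounds themselves only lift first groups.

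The groups before $G^{i+1}$ in that ladder have input cost at least $\bar u(G^{i+1})$. By Lemma 8(c) and (7), every $x$ with $p_i\prec x\preceq n^*$ has a smaller input cost. So the input search enters none of these groups before $n^*$.

Hence the only non-blank nodes it visits before $n^*$ are the root and those created by the lifts of $G^0,\dots,G^{m-1}$. There are at most $1+mKP$ of them.

Charge each node $x\ne n_1$ visited up to $n^*$ to an ancestor $a$ attaining $c_v(x)$. If $a$ comes from the lift of $G^i$, then $x$ is visited after $p_i$. By (7) and Lemma 8(b),
$$S(x;a)<v(a)\bar u(G^i)\le4R^4 .$$
If $a$ is the root, then $S(x;a)<\bar u(G^0)\le4R^4$ too. By (1), each $a$ is charged at most $4R^4$ times. Therefore, for large $T$,
$$T_v(n^*)\le1+4R^4(1+hRKP)=O(R^{5.9}),$$
which is at most $R^6=T$. ∎

**Remark 10 (Range of the weights).** Theorem 6 needs input weights far larger than $v(n_1)$. Suppose $v\le V$ everywhere and $T$ is known. Copy the input weights for $T$ steps, and then use weight 0. By (1), this reaches every node with $T^*\le T$ within $VT^2$ visits. So for weights in $[0,1]$ and known $T$, the optimal exponent lies between $4/3$ and $2$.

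**Remark 11 (Mixing and emulation).** LTS is √LTS with weight only at the root. Thus no deterministic online rule for mixing two rerooters of unrestricted range is polynomially competitive with the better one.

Orseau et al. (2026, Theorem 7) emulate any best-first search within a logarithmic factor, by choosing both the policy and the weights. In our model, where the policy is prescribed and the weights are chosen online, even polynomial emulation is impossible. Indeed, use the cost $c_v$, except that the original $z$ has cost 0. This best-first search reaches the node $n^*$ above within $T+1$ steps.

## 5 The Doubling Transformation and its Guarantee

We now build a transformation of bounded total weight. It repeatedly doubles the length of the prefix of the input search that has been covered.

**The input order.** The input cost of a node depends only on the path leading to it. So deleting subtrees does not change the relative order in which the input search visits the remaining nodes.

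Write $x\ll y$ if $x$ comes first when the input search is restricted to a finite, ancestor-closed set containing both nodes. This is a well-defined total order that extends $\prec$. A transformation can compare any two nodes of its queue under $\ll$, since it has visited all their strict ancestors.

The search with cost $c_v$ started at a node $x$ lists an initial segment of the subtree of $x$ under $\ll$. Let $F_m(x)$ be the set of its first $m$ nodes.

**Lemma 12 (Early nodes have likely edges).** If $y\in F_m(x)\setminus\{x\}$ has parent $p$, then $1/\pi(y|p)\le Bm$.

*Proof.* Take $0\le\theta<1/\pi(y|p)=S(y;p)$. Apply (2) at an ancestor attaining $c_v(y)$. It shows that every $z\succ p$ with $S(z;p)\le\theta$ has $c_v(z)<c_v(y)$. These nodes, and $p$, are therefore listed before $y$. By (1), $m>\theta/B$. ∎

Fix $\eta\in(0,1]$ and define
$$C_j=\prod_{0\le i<j}(1+B2^{i+1}),\qquad W_j=\prod_{0\le i<j}(1+2^i),\qquad \varepsilon_j=\frac{\eta}{2^{2j+1}W_j}.$$
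The procedures below only choose weights. The nodes are always selected by √LTS.

```
Main:
  w(n_1) = 1
  while the minimum cost in the queue is ≤ 1/ε_0: visit with weight 0
  for i = 0, 1, 2, ...: Double(n_1, i, ε_i, C_{i+1}/ε_{i+1})

Explore(x, j, ε):                        # x has just been selected
  w(x) = ε
  while the minimum cost in the queue is ≤ 1/ε: visit with weight 0
  for i = 0, ..., j-1: Double(x, i, ε, C_{i+1}/ε)

Double(x, i, ε, θ):
  M = the first 2^i queued descendants of x under ≪ (all, if fewer)
  while the minimum cost in the queue is ≤ θ:
    y = the selected node
    if y is in M: Explore(y, i, ε)
    else: w(y) = 0
```

Call the search *$(x,i,\theta)$-settled* if:

- $w(x)\ge1/\theta$, and all of $F_{2^i}(x)$ has been visited;
- every visited strict descendant of $x$ costs at most $\theta$;
- every node in the queue costs more than $\theta$.

**Lemma 13 (Doubling).**

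(a) Suppose Explore$(x,j,\varepsilon)$ is called when all other queued nodes cost more than $C_j/\varepsilon$. After $x$, it visits only descendants of $x$ of cost at most $C_j/\varepsilon$. It assigns total weight at most $\varepsilon W_j$, and ends $(x,j,C_j/\varepsilon)$-settled.

(b) Suppose Double$(x,i,\varepsilon,\theta)$ is called when the search is $(x,i,C_i/\varepsilon)$-settled, and $\theta\ge C_{i+1}/\varepsilon$. It visits only nodes of cost at most $\theta$. It assigns total weight at most $\varepsilon2^iW_i$, and ends $(x,i+1,\theta)$-settled.

*Proof.* We derive (a) for $j$ from (b) for all $i<j$, and (b) for $i$ from (a) for $i$. All while loops terminate by (1), since they involve bounded costs and bounded total weight.

For (a), the while loop leaves the search $(x,0,1/\varepsilon)$-settled. Now apply (b) for $i=0,\dots,j-1$. No node of cost above $C_j/\varepsilon$ is visited after $x$, so the search stays below $x$. The total weight is at most $\varepsilon(1+\sum_{i<j}2^iW_i)=\varepsilon W_j$.

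For (b), every $y\in M$ costs more than $C_i/\varepsilon$. When $y$ is selected, so does every other queued node. Thus (a) applies to each call of Explore, and no such call visits another node of $M$. This gives the bounds on costs and weights.

It remains to show that $F_{2^{i+1}}(x)$ is covered. Let $U$ be the part of it that is unvisited when the call starts, so $|U|\le2^i$. Take $z\in U$, and let $y\preceq z$ be the node on its path that is then in the queue. Every unvisited descendant of $x$ that precedes $z$ under $\ll$ lies in $U$. Hence $y\in U$, $y\in M$ and $z\in F_{2^i}(y)$.

Let $p$ be the parent of $y$. Lemma 12 gives $1/\pi(y|p)\le B2^{i+1}$. Using (3) if $p\ne x$, and $w(x)\ge\varepsilon/C_i$ if $p=x$, we obtain
$$c(y)\le(1+B2^{i+1})\,C_i/\varepsilon=C_{i+1}/\varepsilon\le\theta .$$
So $y$ is selected, and $z$ has been visited when Explore$(y,i,\varepsilon)$ ends. ∎

**Theorem 14 (Doubling guarantee).** In every environment with branching factor at most $B$, the transformation above satisfies, for every node $n$,
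$$T_w(n)\le\min\left\{(1+\eta)\tfrac\lambda\pi(n),\;\frac5\eta\big(32B\,T_v(n)\big)^{\lceil\log T_v(n)\rceil}\right\}.$$
It needs to know only $B$ and $\eta$.

*Proof.* By Lemma 13(b) and induction, the search is $(n_1,j,C_j/\varepsilon_j)$-settled after $j$ iterations of the for loop of Main. The total weight is at most
$$1+\sum_{i\ge0}\varepsilon_i2^iW_i=1+\eta .$$
By (1), at most $(1+\eta)\theta$ nodes other than the root are ever visited at cost at most $\theta$.

Until $n$ is visited, the queue contains a node on its path of cost at most $S(n;n_1)$. This gives the first bound.

For the second, let $j=\lceil\log T_v(n)\rceil$. Then $n\in F_{2^j}(n_1)$, so $T_w(n)\le1+2C_j/\varepsilon_j$. Since $W_j\le2^{j(j+1)/2}$ and $C_j\le(2B)^j2^{j(j+1)/2}$,
$$C_j/\varepsilon_j\le\frac2\eta\,(16B\,2^j)^j .$$
The result follows from $2^j<2T_v(n)$. ∎

**Corollary 15 (Price of robustness).** Let $\Phi(T,B)$ be the smallest worst-case value of $T_w(n)$ achievable by a transformation. The worst case is over all environments with branching factor at most $B$ and all nodes with $T^*(n)\le T$. For fixed $\alpha>0$,
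$$\Phi(T,\lceil T^\alpha\rceil)=T^{\Theta(\log T)} .$$
For fixed $B\ge3$,
$$T^{\Omega(\log T/\log\log T)}\le\Phi(T,B)\le T^{\log T+O(1)} .$$

*Proof.* Combine Theorem 14, taking $\eta=1$, with Theorem 6. For the first claim, apply Theorem 6 with branching factor $\lfloor T^{\min\{\alpha,1/30\}}\rfloor$. ∎

## 6 Conclusion

With a prescribed proper policy and input weights of unrestricted range, a deterministic online reweighting cannot be polynomially close to both the input search and the LTS bound. A quasi-polynomial guarantee is achievable. It is optimal, up to the constant in the exponent, when the branching factor is a power of $T$. The obstacle is that weights cannot be withdrawn: two queues have the same information and lose only a factor 2.

We have not closed the $\log\log T$ gap in the exponent for fixed $B\ge3$, nor found the optimal rate for bounded weights or binary trees. Our lower bounds use non-uniform policies and do not cover randomized transformations. They concern the slenderness cost of Orseau et al. (2024) and Tuero et al. (2026), and we have not extended them to the depth-based cost of Orseau et al. (2026).

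## Appendix A: Proof of Example 1

Let $b=2^a-1\ge3$. Then $S(g;n_1)=4b+2$, and for $j<i$,
$$S(x_i;x_j)=2(2^{a(i-j)}-1)\ge2b^{i-j}.$$

**Input weights.** Every node on the path to $x_m$ has input cost at most $2b$, so $g$ is not visited before $x_m$. By (1), each of $x_0,\dots,x_{m-1}$ accounts for at most $2b$ visits. Hence $T_v(x_m)\le1+2bm\le m2^{a+1}$.

**Transformed weights.** We may assume that $x_m$ is visited. The $r$th visited clue has weight $1/r$. Let $r_i$ be the number of clues visited up to and including $x_i$. We show by induction that $r_i\ge3b^{i-2}$.

For $i\le2$ this follows from $r_i\ge i+1$. For $i\ge3$,
$$c_w(x_i)=\min_{j<i}\,r_j\,S(x_i;x_j)\ge6b^{i-2}>4b+2 .$$
So $g$ is visited before $x_i$. When $x_i$ is selected, the queue therefore contains a child of an already visited clue in the subtree of $g$. That child costs less than $2r_i$. Hence $2r_i>c_w(x_i)\ge6b^{i-2}$, which completes the induction.

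Finally, $T_w(x_m)\ge r_m\ge b^{m-2}$. ∎
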